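\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}}

\title{A Short Proof of the Revelation Principle for\\ Limited Commitment with Countably Many Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short, self-contained proof of the revelation principle of Doval and Skreta (2022, Theorem 1). It covers at most countably many types, any horizon, bounded measurable payoffs, and mechanisms with arbitrary support. The players use public randomization to simulate the original equilibrium, and one recursion defines the canonical equilibrium. At every history, the mechanism's output equals the principal's posterior with probability one under his current belief. One may ask that it do so also after reports of types he has ruled out. I prove this stricter version when the horizon is finite, and when types are finite and the agent's payoff is continuous at infinity. A two-type example shows that the stricter version is false in general.
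\end{abstract}

{\small
\noindent\textsc{Keywords:} \emph{limited commitment, revelation principle, public randomization}\\
\textsc{JEL classification:} D82, D86\par}

\section{Introduction}

A principal who commits to only one period's mechanism at a time will later exploit whatever he learns, so he cannot in general ask the agent to tell him her type. \citet{DS22}, henceforth DS, show that a revelation principle nevertheless holds. Every equilibrium outcome can be obtained with mechanisms that receive a truthful report in private, announce a posterior belief, and draw the allocation as a function of that belief alone.

Their proof transforms a given equilibrium three times. It purifies the principal's strategy (Lemma D.1), removes the dependence of the agent's strategy on her past messages (Proposition B.1), and then replaces the mechanism at each history while reassigning continuation play (Proposition B.2). The last step changes the options of types who have probability zero, so their behavior has to be recomputed. The article carries out that step for finitely many types and mechanisms with finite support. The other two steps and the general case are in its supplement.

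This paper proves the general case with one construction. To each public history of the new game I attach a \emph{shadow}: a history of the original game, together with an offer that is optimal there. The public randomization device updates the shadow so that it evolves as the original equilibrium does. Every deviation then corresponds to a deviation in the original game, and so is unprofitable. There is no purification step, no history-by-history modification, and no new optimization problem for any type. Finite and infinite horizons are treated alike, and past messages are removed by a short averaging argument.

One point in the statement needs care, namely the sense in which the announced belief equals the principal's posterior. Theorem~\ref{thm:main} requires this at every history, on or off the path, with probability one under the principal's belief at that history. This is how \citet[Theorem 1, item 3]{DS20} formalize the condition. Read literally, Definition 2 in DS also covers outputs generated only by reports of types that the principal has ruled out. Under this stricter reading the theorem is false at its stated level of generality (Proposition~\ref{prop:counter}). It is true if the horizon is finite, or if types are finite and the agent's payoff is continuous at infinity, and the same construction proves it (Theorem~\ref{thm:strict}). I do not treat the separate framework that DS develop for a continuum of types.

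\head{Related Literature} The theorem is due to DS, and theirs is the only earlier proof I know of. It builds on \citet{M82} and \citet{BS01,BS07}. I take three ideas from DS: the agent's best payoff does not depend on her past messages; a period's play factors into a posterior, an allocation, and a remainder that is uninformative about the type; and public randomization can supply both that remainder and the principal's mixing. None of their results is used. The formula that turns a distribution of posteriors into an experiment is that of \citet{AM95} and \citet{KG11}. Averaging a strategy over information one wishes to discard goes back to \citet{K53} and \citet{DSt66}. What I add is the shadow construction, the treatment of zero-probability types, and the example. For multistage games with a mediator, \citet{SW21} show that the validity of the revelation principle depends on the solution concept.

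\head{Organization} Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the theorem and outlines the argument. Section~\ref{sec:strict} considers the stricter reading, and Section~\ref{sec:end} concludes. Appendix~\ref{app:def} contains formal definitions, Appendix~\ref{app:main} the whole proof of Theorem~\ref{thm:main}, and Appendix~\ref{app:strict} the remaining proofs.

\section{Model}\label{sec:model}

\noindent\textbf{Primitives:} A principal (he) faces an agent (she) for $T\le\infty$ periods. Her type $\theta$ is private and is drawn from a prior on an at most countable set $\Theta$. Allocations lie in a Polish space $A$. After allocations $a^{t-1}$, those in a Borel set $\mathcal{A}_t(a^{t-1})$ are feasible. This set always contains the outside option $a^*$. The payoffs $W$ of the principal and $U$ of the agent are bounded Borel functions on $A^T\times\Theta$.

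\head{Mechanisms} A collection $\I$ lists the available input sets $M$, which are at most countable, and output sets $S$, which are Polish. It includes the pair $(\Theta,\Delta(\Theta))$. A mechanism $\bM$ consists of such sets and a map $\varphi:M\to\Delta(S\times A)$. It is feasible if each input yields a feasible allocation with probability one.

\head{Mechanism-selection game} Each period of the game $G_\I$ starts with a public draw $\omega$, uniform on $[0,1]$. The principal offers a feasible mechanism. The agent takes an \emph{action} $m\in M\cup\{\emptyset\}$: she either sends a private input or rejects the offer ($m=\emptyset$). Both players then see a \emph{result} $z=(s,a)$ drawn from $\varphi(\cdot|m)$, where rejection yields $z=(\emptyset,a^*)$.

\head{Histories} A public history $h$ lists all public events through the current draw $\omega$. A \emph{node} $x=(h,\bM)$ adds the current offer. The agent's \emph{record} $r$ lists her past actions. As in DS, mechanisms and histories are taken to form standard Borel spaces, and strategies and beliefs are Borel.

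\head{Equilibrium} An assessment consists of strategies $\sigma_P(d\bM|h)$ and $\sigma_A(m|\theta,r,x)$ and beliefs $\mu(\theta,r|h)$. For $x=(h,\bM)$, write $\mu(\cdot|x)=\mu(\cdot|h)$, and let $p(x)=p(\cdot|x)$ be its marginal on $\Theta$. Type $\theta$ is \emph{possible} at $x$, or at $h$, if $p(\theta|x)>0$. Otherwise it is \emph{excluded}. The solution concept is perfect Bayesian equilibrium (PBE), defined in Appendix~\ref{app:def}. It requires all types, including excluded ones, to best respond. The \emph{outcome} of an assessment is the law it induces on $\Theta\times A^T$, and $\Out^*_\I$ is the set of PBE outcomes of $G_\I$.

\subsection{Canonical mechanisms and assessments}

The \emph{canonical game} has $\I=\{(\Theta,\Delta(\Theta))\}$. A mechanism of this game is \emph{canonical} if
\[
\varphi(d\nu,da|\theta)=\beta(d\nu|\theta)\,\alpha(da|\nu)
\]
for some kernels $\beta$ and $\alpha$. The report then affects the allocation only through the output $\nu\in\Delta(\Theta)$.

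\begin{definition}\label{def:can}
An assessment is \emph{canonical} if the following hold at every public history.
\begin{enumerate}[nosep]
\item The principal offers canonical mechanisms.
\item At these offers all possible types participate, and any type who participates reports truthfully.
\item\label{it:literal} At these offers, for every possible $\theta$ and $\varphi(\cdot|\theta)$-almost every $(\nu,a)$, the principal's next belief about the type is $\nu$, whatever the next draw $\omega$.
\item At every offer, the agent's behavior is independent of her record.
\end{enumerate}
It is \emph{strictly canonical} if item~\ref{it:literal} also holds for every excluded $\theta$.
\end{definition}

Let $\Out^*$ be the set of PBE outcomes of the canonical game, and $\Out^C$ the set of outcomes of its canonical PBE.

\section{Revelation principle}\label{sec:main}

\begin{theorem}[Doval and Skreta]\label{thm:main}
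In the model of Section~\ref{sec:model}, every PBE of every game $G_\I$ has the same outcome as a PBE of the canonical game that is canonical in the sense of Definition~\ref{def:can}. Hence
\[
\bigcup_\I\Out^*_\I=\Out^*=\Out^C.
\]
The canonical PBE can be chosen so that the principal's strategy is pure and all types accept his equilibrium offers.
\end{theorem}

The inclusions $\Out^C\subseteq\Out^*\subseteq\bigcup_\I\Out^*_\I$ hold by definition. For the converse, fix a PBE of $G_\I$. The proof in Appendix~\ref{app:main} has three parts.

\head{Averaging out the record} Averaging the agent's strategy over her records gives each type $\theta$ a law $Q_\theta(\cdot|x)$ for the node that follows $x$ (Lemma~\ref{lem:avg}). Because a node ends with an offer, this law already includes the principal's randomization.

\head{Output messages as beliefs} By Bayes' rule, the likelihood of the next node under a possible type depends on that node only through the belief held there. We may therefore draw the belief first, then the allocation, and then the rest of the node, using the report only in the first draw. The first two draws form a canonical mechanism $\bC(x)$ (Lemma~\ref{lem:split}). If some type is excluded, no posterior gives positive probability to all types. Such beliefs are then spare outputs, and the mechanism uses them to name the next node for excluded types.

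\head{Shadow play} When the shadow is $x$, the principal offers $\bC(x)$, and the public device makes the third draw. If he offers something else, the players put that offer into the shadow in place of the original one and respond as in the original game. Each player's continuation payoff is thus always one from the original equilibrium, and neither player gains a new option.

\section{Excluded types}\label{sec:strict}

In the construction above, an excluded type's report produces an output to which the principal assigns probability zero, and he does not take it at face value. To obtain a strictly canonical assessment one can instead, as DS do, let excluded types choose among the reports of possible types. This works provided they have best replies in the resulting decision problem. The hypotheses below serve only to ensure that they do.

Say that $U$ is \emph{continuous at infinity} if there are numbers $\varepsilon_n\to0$ such that changing allocations after period $n$ changes $U$ by at most $\varepsilon_n$. Discounted sums of bounded flow payoffs have this property.

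\begin{theorem}\label{thm:strict}
Suppose that $T<\infty$, or that $\Theta$ is finite and $U$ is continuous at infinity. Then every PBE of every game $G_\I$ has the same outcome as a strictly canonical PBE of the canonical game.
\end{theorem}

Some hypothesis is needed, as the next example shows. It satisfies all the assumptions in Section 2 of DS.

\begin{ex}\label{ex:counter}
Types $0$ and $1$ are equally likely, $T=\infty$, and $A=\{a^*,e,b\}$, where $e$ is an extension and $b$ a bonus. The feasible set is $\{a^*,e\}$ in period $1$, all of $A$ after $(e,\dots,e)$, and $\{a^*,b\}$ after $(e,\dots,e,b)$. After any other sequence only $a^*$ is feasible, and we say that the relationship is over.

If the type is $0$, both players get $0$. Type $1$ gets $1$ if $a_1=a^*$ or if $b$ occurs twice. She gets $1-1/t$ if the allocation is $e$ before period $t\ge2$ and $a^*$ in period $t$. Otherwise she gets $0$. Against type $1$, the principal gets $-1$ if $b$ occurs twice and $0$ otherwise.
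\end{ex}

\begin{prop}\label{prop:counter}
In Example~\ref{ex:counter}, the outcome in which type $0$ receives $e$ forever and type $1$ receives $a^*$ forever belongs to $\Out^*$. No strictly canonical PBE induces it.
\end{prop}

The principal pays the second bonus only if he is sure that the type is $0$. A strictly canonical mechanism that leaves him sure of this must treat both types alike. Once she has accepted the first extension, type $1$ is left with choosing when to quit, and no date is optimal.

\section{Conclusions and Further Directions}\label{sec:end}

A canonical equilibrium can be obtained by simulating the original one in public. The simulation needs no continuity or compactness, because it never asks a player to solve a new problem. Existence questions arise only when outputs must also be taken literally after reports of excluded types. Theorem~\ref{thm:strict} and Proposition~\ref{prop:counter} leave open whether this can be arranged when there are infinitely many types, the horizon is infinite, and payoffs are discounted.

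\appendix

\section{Collected definitions and notation}\label{app:def}

\noindent\textbf{Transitions:} A successor of node $x$ has the form $x'=(x,z,\omega,\bM')$. Write $a(x')$ for the allocation in $z$. Let $P(dx'|x,m)$ be the law of the successor when the agent takes action $m$ and the principal follows $\sigma_P$. For a mixed action $\gamma$, put $P(\cdot|x,\gamma)=\sum_m\gamma(m)P(\cdot|x,m)$. If $T<\infty$, we append a period $T+1$ with a draw $\omega$ but no moves, and assign beliefs there by Bayes' rule.

\head{Perfect Bayesian equilibrium} Let $w(x)$ be the principal's expected payoff at $x$ under the assessment. The assessment is a PBE if:
\begin{enumerate}[nosep]
\item At every $(\theta,r,x)$, $\sigma_A$ is optimal among all the agent's strategies.
\item At every $h$, $\sigma_P(\cdot|h)$ is concentrated on feasible maximizers of $w(h,\cdot)$.
\item The period-$1$ belief is the prior and, for all $x,\theta,r,m$,
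\begin{equation}\label{eq:bayes}
\mu(\theta,r|x)\,\sigma_A(m|\theta,r,x)\,P(dx'|x,m)=\mu(\theta,(r,m)|x')\,Q(dx'|x),
\end{equation}
where $Q(\cdot|x)$ is the sum of the left side over $(\theta,r,m)$.
\end{enumerate}
These are Definitions A.1--A.3 of DS, with Bayes' rule written as an equality of measures.\footnote{Three conventions in DS make no difference here. They require optimality on the whole support of $\sigma_P$; the strategy constructed below is pure. After a result of positive probability they impose Bayes' rule for every $\omega$, not almost every $\omega$; the construction inherits this property from the given PBE. They delete results that no input can produce; the construction works with or without those results.} In a PBE, let $X^*$ be the set of nodes whose last offer is optimal, together with the nodes of period $T+1$, if any. This set is Borel, since $\bM$ is optimal at $h$ exactly when $w(h,\bM)=\int w(h,\bN)\,\sigma_P(d\bN|h)$. Moreover, $P(X^*|x,m)=1$ for all $x$ and $m$.

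\head{Measure-theoretic facts} The proofs use three textbook facts about standard Borel spaces.
\begin{enumerate}[label=(F\arabic*),nosep]
\item A kernel into a product factors as $\kappa(dz_1,dz_2|y)=\kappa_1(dz_1|y)\,\kappa_2(dz_2|y,z_1)$ \citep[Proposition 7.27]{BSh78}. Thus conditional laws can be chosen Borel in all parameters.
\item Let $\kappa$ be a kernel from $Y$ to $Z$, and let $B\subseteq Y\times Z$ be Borel with $\kappa(B_y|y)=1$ for all $y$. There is a Borel $f:Y\times[0,1]\to Z$ such that $f(y,\omega)$ always lies in $B_y$ and has law $\kappa(\cdot|y)$ when $\omega$ is uniform. (\citealp[Lemma 3.22]{Ka02}, gives the law. Replace values outside $B_y$ by a Borel selection from $B$, which exists by \citealp[Corollary 18.7]{Ke95}.)
\item Any two uncountable standard Borel spaces are Borel isomorphic \citep[Theorem 15.6]{Ke95}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

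Fix a PBE $(\sigma_P,\sigma_A,\mu)$ of $G_\I$. The record affects neither payoffs nor $P$. The best payoff available to type $\theta$ at node $x$ is therefore a number $v(\theta,x)$ that does not depend on the record, and $\sigma_A$ attains it from every record.

\begin{lemma}\label{lem:avg}
There is a strategy $\bar\sigma(\theta,x)$, independent of the record, such that the following hold for all $\theta$ and $x$, with $Q_\theta(\cdot|x)=P(\cdot|x,\bar\sigma(\theta,x))$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $p(\theta|x)\,Q_\theta(dx'|x)=p(\theta|x')\,Q(dx'|x)$.
\item If $\theta$ is possible at $x$, the sequence of nodes after $x$ has the same law under $\bar\sigma$ as under $\sigma_A$ with the record drawn from $\mu(\cdot|\theta,x)$.
\item From $x$, type $\theta$ earns $v(\theta,x)$ under $\bar\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta$. Given laws $\rho(\cdot|x)$ on records, let $\sigma^\rho(x)=\sum_r\rho(r|x)\,\sigma_A(\cdot|\theta,r,x)$. Suppose that
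\begin{equation}\label{eq:filter}
\rho(r|x)\,\sigma_A(m|\theta,r,x)\,P(dx'|x,m)=\rho((r,m)|x')\,P(dx'|x,\sigma^\rho(x))
\end{equation}
on a set of nodes that $\sigma^\rho$ almost surely does not leave. Start in this set, draw the record from $\rho$, and follow $\sigma_A$. By \eqref{eq:filter} and induction, the record has law $\rho$ conditional on the current node, and the nodes evolve as they do under $\sigma^\rho$. Hence $\sigma^\rho$ earns $v(\theta,\cdot)$ on this set. We use this observation twice.

First, on the set $Y$ of nodes where $\theta$ is possible, take $\rho(\cdot|x)=\mu(\cdot|\theta,x)$ and put $\bar\sigma(\theta,\cdot)=\sigma^\rho$. Summing \eqref{eq:bayes} over $(r,m)$ gives (i) at every node; outside $Y$ the left side is zero however $\bar\sigma$ is defined. By (i), $Q_\theta(Y|x)=1$ for $x\in Y$. Substituting (i) into the right side of \eqref{eq:bayes} and dividing by $p(\theta|x)$ gives \eqref{eq:filter} on $Y$. This proves (ii), and (iii) on $Y$.

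Second, define another $\rho$ at all nodes by recursion, starting from the empty record: $\rho(\cdot|x')$ is the conditional law of $(r,m)$ given $z$ under the left side of \eqref{eq:filter}. Since $(\omega,\bM')$ is independent of $(r,m)$ given $z$, equation \eqref{eq:filter} holds everywhere. So this $\sigma^\rho$ is optimal everywhere. Put $\bar\sigma(\theta,\cdot)=\sigma^\rho$ outside $Y$. The two strategies agree until $Y$ is first reached, and from there both earn $v$. This proves (iii) outside $Y$.
\end{proof}

Let $F$ be the set of beliefs that give positive probability to every type. At a node where some type is excluded, call the elements of $F$ \emph{codes}. At other nodes there are no codes.

\begin{lemma}\label{lem:split}
There are feasible canonical mechanisms $\bC(x)$ and kernels $K(dx'|x,\nu,a)$, Borel in $x$, with the following property. Draw $(\nu,a)$ from $\bC(x)$ under any report $\theta$, and then draw $x'$ from $K$. Then $x'$ has law $Q_\theta(\cdot|x)$ and $a(x')=a$ almost surely. Almost surely, $\nu$ is a code if $\theta$ is excluded, while $\nu$ equals $p(x')$ and is not a code if $\theta$ is possible.
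\end{lemma}

\begin{proof}
Under $Q(\cdot|x)$, factor the joint law of $(p(x'),a(x'),x')$ by (F1) as
\[
\tau(d\nu)\,\alpha(da|\nu)\,K(dx'|x,\nu,a).
\]
If $\theta$ is possible, Lemma~\ref{lem:avg}(i) says that the joint law under $Q_\theta(\cdot|x)$ is obtained by multiplying by $\nu(\theta)/p(\theta|x)$. Only the first factor changes, so set
\begin{equation}\label{eq:beta}
\beta(d\nu|\theta)=\frac{\nu(\theta)}{p(\theta|x)}\,\tau(d\nu).
\end{equation}
If $\theta$ is excluded, Lemma~\ref{lem:avg}(i) gives $\nu(\theta)=0$ for $\tau$-almost every $\nu$. Then $\tau(F)=0$, and we are free to redefine $\alpha$ and $K$ on $F$. By (F3), fix a Borel isomorphism $c$ from the set of all nodes after period $1$ onto $F$. At the output $c(x')$, let $\alpha$ select $a(x')$ and let $K$ select $x'$. For excluded $\theta$, let $\beta(\cdot|\theta)$ be the law of $c(x')$ under $Q_\theta(\cdot|x)$. The mechanism $\bC(x)=(\beta,\alpha)$ is feasible because $a(x')$ is feasible $Q_\theta$-almost surely.
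\end{proof}

\head{The assessment} We attach to each public history $g$ of the canonical game a shadow $x=(h,\bM)\in X^*$ with the same past allocations. If the offer at $g$ is $\bN$, put
\[
y=x\ \text{ if }\bN=\bC(x),\qquad y=(h,\bN)\ \text{ otherwise}.
\]
This is a node of $G_\I$ because $\I$ includes $(\Theta,\Delta(\Theta))$, and $p(y)=p(x)$. At $g$, the principal's belief about the type is $p(x)$ and he offers $\bC(x)$. Every type accepts $\bC(x)$ and reports truthfully. At any other offer, type $\theta$ plays $\bar\sigma(\theta,y)$.

Shadows are defined recursively. Each is drawn from $X^*$ by (F2), using that period's $\omega$. The first has the equilibrium law of the first node of $G_\I$. After offer $\bN$ and result $z$, the next shadow $x'$ is drawn as follows.
\begin{enumerate}[label=(\alph*)]
\item If $\bN\ne\bC(x)$ or the agent rejects, then $x'=(y,z,\tilde\omega,\bM')$, with $\tilde\omega$ uniform and $\bM'$ distributed according to $\sigma_P$.
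\item If $\bN=\bC(x)$ and $z=(\nu,a)$, then $x'$ has law $K(\cdot|x,\nu,a)$. It is drawn from the set of successors of $x$ in $X^*$ with $a(x')=a$ and, unless $\nu$ is a code, $p(x')=\nu$.
\end{enumerate}
By Lemma~\ref{lem:split}, the set in (b) has $K$-probability one, except for a Borel set of results $(\nu,a)$ that is null under every report. After those exceptional results, use rule (a) with $(h,\bN)$ in place of $y$. Every history now has a shadow, which is a Borel function of that history. By rule (b) and Lemma~\ref{lem:split}, the assessment satisfies Definition~\ref{def:can}.

The construction has the following property.
\begin{quote}
$(\ast)$ Each action of the agent at $(g,\bN)$ gives the next shadow the law $P(\cdot|y,\gamma)$ for some mixed action $\gamma$ at $y$. The prescribed behavior of type $\theta$ gives it the law $Q_\theta(\cdot|y)$.
\end{quote}
Indeed, if she reports $\theta'$ to $\bC(x)$, then $\gamma=\bar\sigma(\theta',x)$ by Lemma~\ref{lem:split}. In all other cases $\gamma$ is the action itself, by rule (a).

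\head{The outcome and the principal's incentives} By $(\ast)$, under prescribed play the shadows evolve as the nodes of $G_\I$ do under $\bar\sigma$. By Lemma~\ref{lem:avg}(ii), the law of the type and the allocations that the principal expects at $(g,\bN)$ is thus the one he expects at $y$ in the original PBE. Applied in period $1$, this shows that the two outcomes coincide. Applied at any $g$, it shows that he earns $w(x)$ from $\bC(x)$ and $w(h,\bN)$ from any other feasible offer $\bN$. Since $x\in X^*$, offering $\bC(x)$ is optimal.

\head{The agent's incentives} By $(\ast)$ and Lemma~\ref{lem:avg}(iii), prescribed play from $(g,\bN)$ gives type $\theta$ the payoff $v(\theta,y)$. Take any other strategy. Let $y_0=y$, let $y_1,y_2,\dots$ be the later shadows, and let $\gamma_n$ be the mixed action at $y_n$ that $(\ast)$ associates with her realized action. Almost surely, $y_n$ contains $y_0,\dots,y_{n-1}$. By iterated expectations, the law of $y_{n+1}$ given $y_0,\dots,y_n$ is therefore
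\[
P\big(\cdot\,\big|\,y_n,\mathbb{E}[\gamma_n|y_n]\big).
\]
She could generate the same law of nodes in $G_\I$ by playing $\mathbb{E}[\gamma_n|y_n]$ at $y_n$. So her payoff is at most $v(\theta,y)$.

\head{Bayes' rule} We check that the posterior on types after $(g,\bN,z,\omega)$ is $p(x')$ almost surely. If $\bN=\bC(x)$, then by \eqref{eq:beta} the joint law of $(\theta,\nu,a)$ is $\nu(\theta)\tau(d\nu)\alpha(da|\nu)$. The posterior is therefore $\nu$, which equals $p(x')$ by rule (b). If $\bN\ne\bC(x)$, then $x'$ is a function of $(z,\omega)$ that contains $z$, and $\omega$ is independent of $(\theta,z)$. Conditioning on $(z,\omega)$ and conditioning on $x'$ thus give the same posterior, which is $p(x')$ by $(\ast)$ and Lemma~\ref{lem:avg}(i).

It remains to specify beliefs about the record given the type, which affect no payoff. Define them by the recursion in the second part of the proof of Lemma~\ref{lem:avg}, applied to the new strategies, so that \eqref{eq:filter} holds in the canonical game. Multiplying \eqref{eq:filter} by the probability of the type and using Bayes' rule for types gives \eqref{eq:bayes}. The assessment is a PBE. \qed

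\section{Proofs of Section~\ref{sec:strict}}\label{app:strict}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Repeat the construction without codes. Instead, let $\bC(x)$ treat the report of each excluded type $\theta$ as the report of a possible type $\theta^*(\theta,x)$, chosen below. Item~\ref{it:literal} of Definition~\ref{def:can} now holds for every report, and the first sentence of $(\ast)$ still holds. Possible types behave as before and almost surely remain possible. The verification of the outcome, the principal's incentives, the incentives of possible types, and Bayes' rule is therefore unchanged, whatever excluded types do.

The agent's options do not depend on $\theta^*$. Facing $\bC(x)$, she moves the shadow by $P(\cdot|x,\emptyset)$, or by $Q_{\theta'}(\cdot|x)$ for a possible $\theta'$ of her choice. Facing another offer, she moves it by $P(\cdot|y,m)$ for some $m\in\Theta\cup\{\emptyset\}$. Suppose that each type has a pure Borel policy in this decision problem on shadows that is optimal from every starting point. Let her follow it while she is excluded. Let $\theta^*(\theta,x)$ be the type $\theta'$ that the policy selects, or the first possible type if it rejects, so that she can carry it out with truthful reports. If she becomes possible, she switches for good to her prescribed behavior. That behavior is also optimal, so the switch does not change her payoff. It remains to find such a policy.

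\emph{Case 1: $\Theta$ is finite and $U$ is continuous at infinity.} This includes finite $\Theta$ with $T<\infty$. Fix the type. Let $u(x)$ be her value when she faces $\bC(x)$, and let $u_n(x)$ be her value when allocations after period $n$ are replaced by $a^*$ in $U$. By backward induction over finitely many options, $u_n$ is Borel and satisfies the Bellman equation. Since $|u-u_n|\le\varepsilon_n$, the same is true of $u$. At every offer, choose the first option that maximizes the expectation of $u$ at the next shadow. Then $u$ is a bounded martingale along the subsequent shadows, and after period $n$ it is within $\varepsilon_n$ of the realized payoff. So this policy is optimal.

\emph{Case 2: $\Theta$ is infinite and $T<\infty$.} Write $U^*(a^t,\theta)=U(a^t,a^*,\dots,a^*,\theta)$. We claim that
\[
U^*(a^{t-1},a,\theta)\le U^*(a^{t-1},a^*,\theta)\quad\text{for all $t$, all $\theta$, and all feasible }(a^{t-1},a).
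\]
If not, take a violation with $t$ as large as possible. Rejecting all offers after period $t$ is then optimal, so the agent's equilibrium payoff after $a^t$ is $U^*(a^t,\theta)$. At a history of $G_\I$ with allocations $a^{t-1}$, consider the offer whose $n$th report yields $a$ with probability $1-1/n$ and $a^*$ otherwise. Type $\theta$ has no best reply to it, although we started from a PBE. This proves the claim, and the claim implies that always rejecting is an optimal policy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{The outcome belongs to $\Out^*$.} The principal uses mechanisms with a constant output. He offers $e$ in period $1$. After $(e,\dots,e)$, he offers $e$ for report $0$ and $b$ for report $1$. After a first $b$ he offers $b$, and once the relationship is over he offers $a^*$. If the agent participates in period $1$, he is certain forever after that the type is $0$. Otherwise he is certain forever after that it is $1$. Beliefs about records are obtained by conditioning.

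Type $0$ always participates and reports $0$. Type $1$ rejects every offer in period $1$, which gives her the maximal payoff $1$. Later she reports $1$ at equilibrium offers, which also gives her $1$ unless the relationship is over. At other offers she takes the best of her three actions, given this continuation. Bayes' rule holds, both types best respond, and the principal expects his maximal payoff $0$ at every history. This is a PBE with the stated outcome.

\emph{No strictly canonical PBE induces it.} Suppose one does. By Bayes' rule there is a period-$2$ history $g$, with $a_1=e$ and belief $\delta_0$, from which type $0$ almost surely receives $e$ forever. From $g$, type $1$ can earn $1-1/t$ for any $t\ge2$ by imitating type $0$ and rejecting in period $t$. Her equilibrium payoff from $g$ is therefore $1$, so she almost surely receives $b$ twice.

While the relationship is not over, the principal can secure $0$ by offering $a^*$. From any such history at which type $1$ is possible, she therefore receives $b$ twice with probability zero. It follows that, almost surely from $g$, in each period up to and including that of her first $b$, type $1$ participates and the next belief is $\delta_0$. Because the PBE is strictly canonical, her output in each of these periods is $\delta_0$. By Bayes' rule and item~\ref{it:literal} of Definition~\ref{def:can}, the output of type $0$ is always $\delta_0$ as well.

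Given the output, the allocation does not depend on the report. By induction on the period, the two types thus generate the same law of public histories from $g$. So type $1$ almost surely receives $e$ forever, a contradiction.
\end{proof}

\end{document}
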